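\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\bT}{\bar\Theta}
\newcommand{\hT}{\widehat\Theta}
\newcommand{\tT}{\widetilde\Theta}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Provably learning a transformer block\\ with a worst-case feed-forward layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transformer block applies multi-head attention to a sequence of tokens and then applies a feed-forward network $g$ at each position. Learning $g$ by itself from noisy Gaussian examples is cryptographically hard. We show that it becomes tractable when an unknown softmax attention layer is placed in front of it.

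Suppose that there are constantly many heads, that the attention matrices are non-degenerate, and that every head affects the output. We are given random Gaussian sequences with noisy labels.
\begin{itemize}
\item If $g$ is any one-hidden-layer ReLU network with polynomially bounded width and weights, we learn the block in quasi-polynomial time.
\item If $g$ is any Lipschitz function of a bounded-dimensional projection, such as a deep network with a narrow first layer, we learn the block in polynomial time.
\item Both problems become cryptographically hard if softmax is replaced by hardmax, or if a skip connection is added around the attention layer.
\end{itemize}
The reason is that two positions attending to the same pair of tokens evaluate $g$ at two points of one line segment. Random examples for the block therefore simulate correlated queries to $g$. To use these queries, we show how to recover the attention matrices through an arbitrary unknown Lipschitz function.
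\end{abstract}

\section{Introduction}

Chen and Li \cite{CL24} gave the first algorithm for learning a softmax attention layer from random examples. They asked whether one can also learn a \emph{transformer block}, by which they meant an attention layer followed by a feed-forward layer.

There appears to be an obstacle. Under standard lattice assumptions, one-hidden-layer ReLU networks cannot be learned efficiently from noisy Gaussian examples, even when all hidden weight vectors are parallel \cite{SZB21,LZZ24}. Inside a block, the learner does not even see the inputs of the network. One therefore expects that a theorem about blocks must assume the feed-forward layer to be of a kind that was already easy. We test this expectation:

\begin{center}
\emph{Is a transformer block at least as hard to learn as its feed-forward layer,\\ or can attention make learning easier?}
\end{center}

\paragraph{Problem specification.} An input $X$ consists of $k$ independent tokens $x_1,\dots,x_k\sim\cN(0,I_d)$. Given attention matrices $\Theta_1,\dots,\Theta_m$, projection matrices $W_1,\dots,W_m$, and $g:\R^d\to\R$, the block is
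\begin{equation}\label{eq:block}
T(X)_j=g\Bigl(\sum_{i=1}^m W_i^\top z_j^i\Bigr),\qquad
z_j^i=\frac{\sum_{a=1}^k \exp(x_j^\top\Theta_ix_a)\,x_a}{\sum_{a=1}^k\exp(x_j^\top\Theta_ix_a)} .
\end{equation}
The argument of $g$ is the $j$-th row of the layer studied in \cite{CL24}. The learner receives independent examples $(X,Y)$ with $Y\sim\cN(T(X),I_k)$. Noiseless labels are covered too, since the learner can add noise. To \emph{learn} $T$ is to output, with probability $0.9$, a function $\widehat T$ with $\E(\widehat T(X)_j-T(X)_j)^2\le\varepsilon$ for every $j$.

We treat $m$ as a constant. One size parameter $N$ bounds $d$, $k$, $1/\varepsilon$, the norms $\|\Theta_i\|_F$ and $\|W_i\|_F$, the value $|g(0)|$, and the Lipschitz constant of $g$.

Our assumptions are listed in Section~\ref{sec:assume}. The attention matrices must have large norm, large effective rank, small trace and small pairwise correlation. The only condition involving $g$ or the $W_i$ is that each head has influence at least $\gamma$ on the label. The cryptographically hard networks satisfy it with $\gamma=\Omega(1)$.

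\begin{theorem}\label{thm:wide}
Let $g$ be a one-hidden-layer ReLU network with at most $N$ neurons, whose weights and biases have magnitude at most $N$. Under the assumptions of Section~\ref{sec:assume}, $T$ can be learned with $N^{O(\log^2N)}$ time and examples.
\end{theorem}

The width may exceed $d$, and the neurons may be parallel or nearly cancel. Next, say that $g$ has \emph{rank $r$} if it depends only on the projection of its input to an $r$-dimensional subspace.

\begin{theorem}\label{thm:rank}
Let $g$ be an $N$-Lipschitz function of rank $r\le\log N$. Under the assumptions of Section~\ref{sec:assume}, $T$ can be learned with $N^{O(r+\log(2/\gamma))}$ time and examples.
\end{theorem}

For constant $r$ and $\gamma$, this is polynomial in the dimension, the sequence length, the Lipschitz constant and $1/\varepsilon$.

\paragraph{The role of softmax.} Both theorems depend on the occasional near-ties at which a head outputs a mixture of two tokens.

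\begin{theorem}[Informal, see Theorem~\ref{thm:hard}]
If continuous LWE is hard for quasi-polynomial time, then Theorems~\ref{thm:wide} and~\ref{thm:rank} both fail when the attention layer is removed, when softmax is replaced by hardmax, or when $x_j$ is added to the argument of $g$.
\end{theorem}

Under this assumption, a block can be strictly easier to learn than its own feed-forward layer. It can also be strictly easier than its hardmax limit.

\paragraph{Future directions.} We do not know whether Theorem~\ref{thm:wide} can be improved to polynomial time, or whether the exponents can be made independent of $m$. Our proofs use Gaussian tokens, whereas \cite{CL24} treats Boolean ones. With a skip connection, some further condition is needed, and it would be interesting to find the weakest one.

\subsection{Related work}

\paragraph{Learning attention.} The algorithm of \cite{CL24} takes time $(dk)^{O(m^3)}$ and relies on the labels being linear in the head outputs. Our use of rare examples with sparse attention patterns comes from that paper. Linear attention is treated in \cite{Y24}. With chosen queries, \cite{BSHK26} reduce learning a bias-free single-head block to learning its feed-forward layer, and \cite{KK26} learn bias-free multi-head blocks under further conditions on that layer. We know of no earlier guarantee from random examples that covers feed-forward layers which are themselves hard to learn.

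\paragraph{Learning feed-forward networks.} From Gaussian examples, general networks with one hidden layer of width $n$ can be learned in time $(dn/\varepsilon)^{O(n^2)}$ \cite{DK24,CN24}. Algorithms for deep networks of bounded rank take time exponential in the Lipschitz constant and $1/\varepsilon$ \cite{CKM21b,DIKR25}. Diakonikolas and Kane \cite{DK20} obtain quasi-polynomial time for bias-free networks with \emph{positive} output weights, and we use their covering theorem.

\paragraph{Queries and correlated examples.} With queries, every one-hidden-layer network can be learned in polynomial time \cite{CKM21a}. We borrow from that work the ideas of merging nearby neurons and restricting to a random line. Finding a hidden subspace from the covariance of gradients goes back to \cite{Sam93}, and \cite{DKKTZ24} do so with queries after Gaussian smoothing. Correlated examples are known to help in other models, notably random walks \cite{BMOS05,CMM26}. Here the examples are independent, and the architecture creates the correlations.

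\section{Overview of techniques}

The algorithm uses only the labels at positions $1$ and $2$. Its basic tool is importance sampling. Given rough estimates of the attention matrices, we reweight examples so that these two positions attend to tokens of our choice. We call this \emph{steering}. There are four phases.

\begin{enumerate}[label=(\Roman*),leftmargin=*]
\item \textbf{Crude estimation of the attention matrices.} We test whether the labels are sensitive to $x_1^\top Ax_c$. A token $x_c$ can affect the labels through its attention scores, which reveal the $\Theta_i$. It can also affect them as an input to $g$, which can imitate any matrix $A$. However, two positions with $m$ sharp heads typically read at most $2m$ tokens. If we test $2m+1$ tokens simultaneously, then one of them acts only through its scores. This gives a membership test for the orthogonal complement of the span of the $\Theta_i$.

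\item \textbf{Refining the estimates.} We steer one head at position $1$ toward a tie between two tokens with difference $v$. The label then depends on $x_1$ only through $x_1^\top\Theta_iv$, whatever $g$ is. This gives a well-conditioned homogeneous linear system for $\Theta_i$.

\item \textbf{Simulating queries.} With accurate estimates we can prescribe the attention weights themselves. We thereby evaluate the network at two Gaussian points as close together as we wish. This reveals the second moments of its smoothed derivatives, which remain informative when the network oscillates rapidly.

\item \textbf{Learning the feed-forward layer.} First derivatives reveal the subspace of a low-rank network. Derivatives of order $\log N$ give polynomials that nearly vanish on every important neuron of a wide network. In both cases we finish by linear regression.
\end{enumerate}

\paragraph{Roadmap.} Sections~\ref{sec:prelim} and~\ref{sec:assume} contain preliminaries and assumptions, and Section~\ref{sec:steer} introduces steering. Sections~\ref{sec:crude} to~\ref{sec:mlp} carry out the four phases, which Section~\ref{sec:together} combines. Section~\ref{sec:lower} proves the lower bound. Appendix~\ref{app:long} speeds up the first phase when $g$ has low rank.

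\section{Technical preliminaries}\label{sec:prelim}

\subsection{Notation}

Implicit constants depend only on $m$, and $N$ exceeds a constant depending on $m$. We count arithmetic operations on reals. The standard normal density and distribution function are $\phi$ and $\Phi$. For random quantities, $\|\cdot\|_p$ is the $L^p$ norm, and $O_2(t)$ denotes a quantity of $L^2$ norm $O(t)$. A quantity is \emph{negligible} if it is $\exp(-\Omega(\log^6N))$.

Put $\beta_i=\|\Theta_i\|_F$, $\bT_i=\Theta_i/\beta_i$ and $\cS=\mathrm{span}(\bT_1,\dots,\bT_m)$. The \emph{scores} are $S^i_{ja}=x_j^\top\bT_ix_a$, and the \emph{keys} are $x_3,\dots,x_k$. Let $Z_j=(z_j^1,\dots,z_j^m)$, and define on $\R^{md}$
\[
G(z^1,\dots,z^m)=g\Bigl(\sum_iW_i^\top z^i\Bigr),\qquad G^\circ=2\Phi(G)-1 .
\]
Both are $N^3$-Lipschitz, and $T(X)_j=G(Z_j)$. The first two phases see the labels only through
\[
f(X)=\E[\sgn(Y_1)\sgn(Y_2)\mid X]=G^\circ(Z_1)\,G^\circ(Z_2)\in[-1,1].
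\]

\subsection{Gaussian facts}

Let $\mathrm{He}_p$ be the Hermite tensor of order $p$. Let $\mathsf U$ be the Ornstein--Uhlenbeck operator that multiplies the degree-$D$ Hermite component by $2^{-D}$. The following facts are standard.

\begin{fact}\label{fact:poly}
Let $x$ be a standard Gaussian vector and $\Pi$ an orthogonal projector.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item A scalar- or vector-valued polynomial $P$ of degree at most $D$ has $\|P\|_4\le3^{D/2}\|P\|_2$ and $\|\nabla P\|_2\le\sqrt D\|P\|_2$.
\item (Hanson--Wright) $x^\top Ax-\Tr A$ is $O_2(\|A\|_F)$. Its magnitude exceeds $t$ with probability at most $2\exp(-\Omega(\min(t^2/\|A\|_F^2,\,t/\|A\|_\op)))$.
\item For a polynomial vector field $u$ of degree at most $D$, put $\nabla^*u=\ip{x,u}-\operatorname{div}u$. Then $\|\nabla^*u\|_2\le\sqrt{D+1}\|u\|_2$. If $h$ is a bounded function of $\Pi x$, then $\E[h\nabla^*u]=\E[h\nabla^*(\Pi u)]$.
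\item $\|\ip{\mathrm{He}_p(x),B}\|_2\le\sqrt{p!}\,\|B\|_F$ for every tensor $B$. Conditioning on $\Pi x$ replaces $B$ by $\Pi^{\otimes p}B$.
\end{enumerate}
\end{fact}

\begin{fact}\label{fact:lr}
The total variation distance between $\cN(0,I+\Delta)$ and $\cN(0,I)$ is $O(\|\Delta\|_F)$. If $\|\Delta\|_\op\le1/8$, their likelihood ratio $\Lambda_\Delta$ satisfies $\Lambda_\Delta=\mathsf U\Lambda_{4\Delta}$, and both $\|\Lambda_{4\Delta}\|_2$ and $\|\Lambda_\Delta\|_4$ are $\exp(O(\|\Delta\|_F^2))$.
\end{fact}

\section{Assumptions}\label{sec:assume}

We assume $k\ge3m+3$. Let $\gamma\in(0,1]$ and put
\[
\kappa=\Bigl(\frac{\gamma}{k\log N}\Bigr)^{C},
\]
where $C$ is a large constant depending on $m$. It is chosen after all other constants.

As in \cite{CL24}, the attention matrices have large effective rank and are incoherent.

\begin{assumption}\label{as:flat}
$\|\bT_i\|_\op\le\kappa$ for all $i$, and $|\ip{\bT_i,\bT_h}|\le\kappa$ for all $i\ne h$.
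\end{assumption}

The next condition also has counterparts in \cite{CL24}. It excludes heads that attend uniformly and heads in which every token attends to itself.

\begin{assumption}\label{as:sharp}
$\beta_i\ge1/\kappa$ and $|\Tr\bT_i|\le\sqrt{\log k}$ for all $i$.
\end{assumption}

Our bounds on incoherence and norm are polynomial in $k$, whereas those of \cite{CL24} are polylogarithmic. They hold with high probability if $\Theta_i=Q_iK_i^\top$ for standard Gaussian $Q_i,K_i\in\R^{d\times d/m}$, provided $N=\mathrm{poly}(d)$ and $k/\gamma$ is at most a small power of $d$.

Finally, changing the token read by a head should change the label.

\begin{assumption}\label{as:inf}
Let $z\sim\cN(0,I_{md})$, and obtain $z'$ by resampling the block $z^i$. Then $\mathrm{Inf}_i:=\E(G^\circ(z)-G^\circ(z'))^2\ge\gamma$ for every $i$.
\end{assumption}

Note that $\gamma\ge\kappa\ge1/N$. We use the following observation throughout. A token whose score is $\sqrt\kappa$ below the maximum has attention weight at most $\exp(-\kappa^{-1/2})$. All tokens have norm at most $N$ outside a negligible event. So deleting such low-scoring tokens from a head changes $G(Z_j)$ negligibly.

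\section{Steering the attention patterns}\label{sec:steer}

Let $\eta=c_0\gamma^3$ for a small constant $c_0$. A \emph{warm start} is a tuple $(\hT_h)_{h\in[m]}$ with
\[
\|\hT_h\|_F\le1,\qquad\|\hT_h\|_\op\le\kappa,\qquad\|\hT_h-\bT_h\|_F\le\eta .
\]
A \emph{plan} specifies, for each $j\in\{1,2\}$, disjoint nonempty sets $B_{j1},\dots,B_{jm}\subseteq\{3,\dots,3m+3\}$. Under the \emph{steered law} with parameter $\delta$, the keys and two further vectors $\xi_1,\xi_2$ are independent standard Gaussians, and
\[
x_j=\mu_j+\xi_j,\qquad\mu_j=\tau\sum_h\sum_{a\in B_{jh}}\hT_hx_a,\qquad\tau=C_1\sqrt{\log(1/\delta)} .
\]

\begin{lemma}\label{lem:steer}
Let $\exp(-\log^5N)\le\delta\le1/k$, and let $C_1$ be a large constant. For every warm start and plan:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The steered law is $\cN(0,I+\Delta)$ with $\|\Delta\|_\op\lesssim\tau\kappa$ and $\|\Delta\|_F\lesssim\tau$. If a statistic of $(X,Y)$ has $L^4$ norm at most $K\ge1$ under the original law, its steered mean can be estimated to accuracy $\delta$ from $\mathrm{poly}(K/\delta)$ examples.
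\item With steered probability at least $1-\delta$, we have $S^h_{ja}\ge S^h_{jb}+1$ whenever $j\in\{1,2\}$, $a\in B_{jh}$ and $b\notin B_{jh}$.
\item For $a,b\in B_{jh}$, the quantity $\mu_j^\top\bT_h(x_a-x_b)$ is a centered quadratic form in the keys, of Frobenius norm $O(\tau\kappa)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The steered input is $(I+M)$ applied to a standard Gaussian vector, where $M$ has $O(1)$ nonzero blocks, each of the form $\tau\hT_h$. So $\Delta=M+M^\top+MM^\top$ obeys the stated bounds. To estimate a steered mean, weight each example by $\Lambda_\Delta$ and apply Fact~\ref{fact:lr} and Chebyshev's inequality.

Each $S^h_{ja}$ is a quadratic form in the underlying standard Gaussians, with Frobenius norm $O(1)$ and operator norm $O(\tau^2\kappa)$. If $a\in B_{jh'}$, its mean is $\tau\ip{\hT_{h'},\bT_h}$, which is within $\tau(\eta+\kappa)$ of $\tau\mathbf 1[h'=h]$. For any other key the mean is zero. For $a\le2$ the mean has magnitude at most $\sqrt{\log k}+O(\tau^2\kappa)$. Since $\tau^3\kappa\lesssim1$, each score is within $\tau/4$ of its mean except with probability $2e^{-\Omega(\tau^2)}$. A union bound gives (ii). In (iii) the two means cancel, and $\|\hT_{h'}^\top\bT_h\|_F\le\kappa$.
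\end{proof}

We will use one family of plans twice. Write $y_h=x_{2m+3+h}$ and $y=(y_1,\dots,y_m)$. For $p\le2m+1$, the plan $\mathcal B_{i,p}$ assigns $y_h$ to head $h$ at both positions. It also assigns $x_3,\dots,x_{p+2}$ to head $i$ at position $1$.

\section{Crude estimation of the attention matrices}\label{sec:crude}

This section and the next apply to every Lipschitz $g$ satisfying Assumption~\ref{as:inf}, however hard $g$ is to learn or to compute.

\begin{theorem}\label{thm:crude}
In time $N^{O(\log(k/\gamma))}$ one can compute a list of $N^{O(1)}$ tuples which, with probability $0.99$, contains a warm start.
\end{theorem}

For a matrix $A$ and an index $c\ge3$, define an operator and its Gaussian adjoint by
\[
\partial_{A,c}=\nabla_{x_1}^\top A\,\nabla_{x_c},\qquad
\partial_{A,c}^*=(x_1-\nabla_{x_1})^\top A\,(x_c-\nabla_{x_c}).
\]
The first maps Hermite degree $D+2$ to degree $D$ with norm at most $(D+2)\|A\|_F$. Applying it termwise to the Hermite expansion of $f$, set
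\[
R_p(A)=\bigl\|\mathsf U\,\partial_{A,3}\cdots\partial_{A,p+2}f\bigr\|_2,\qquad p\le2m+1 .
\]
On the unit Frobenius ball, $R_p$ is $O(1)$-Lipschitz. It is determined up to error $\rho$ by the Hermite coefficients of $f$ of degree $O(\log(1/\rho))$. So we can estimate it to accuracy $\rho$, simultaneously on the whole ball, in time $N^{O(\log(1/\rho))}$. Moreover, $R_1^2$ is a quadratic form of trace at most $\sup_D4^{-D}(D+2)^2=O(1)$.

\subsection{Completeness: the test vanishes on $\cS^\perp$}

The subspace $\cW$ in the next lemma is needed only in Appendix~\ref{app:long}.

\begin{lemma}\label{lem:scoreonly}
Let $\cW\subseteq\R^d$ have dimension at most $m\log N$. Suppose that $|f'|\le1$ and that, with the other tokens fixed, $f'$ depends on $x_c$ only through $\Pi_\cW x_c$ and the scores $S^h_{1c},S^h_{2c}$. If $\|A\|_F\le1$, $A\perp\cS$ and $A\Pi_\cW=0$, then every polynomial $P$ of degree at most $D$ satisfies
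\[
|\E[f'\,\partial^*_{A,c}P]|\lesssim\kappa\,(D+1)\,3^{D/2}\|P\|_2 .
\]
\end{lemma}

\begin{proof}
We have $\partial^*_{A,c}P=\nabla_{x_c}^*u$ for $u=A^\top(x_1P-\nabla_{x_1}P)\in\cW^\perp$. Let $\Pi$ project to the span of the vectors $t_{hj}=\Pi_{\cW^\perp}\bT_h^\top x_j$, for $h\in[m]$ and $j\in\{1,2\}$. These do not depend on $x_c$. By Fact~\ref{fact:poly}(c) in the variable $x_c$, the left side is at most $\sqrt{D+2}\,\|\Pi u\|_2$.

The Gram matrix of the $t_{hj}$ has mean $I+O(\kappa)$ and fluctuations $O_2(\kappa)$. By the fourth moment bound, it is at least $I/2$ except with probability $O(\kappa^4)$. Hence
\[
\|\Pi u\|_2\lesssim\kappa\|u\|_4+\sum_{h,j}\bigl\|(x_1P-\nabla_{x_1}P)^\top A\bT_h^\top x_j\bigr\|_2 .
\]
The matrix $A\bT_h^\top$ has trace zero and Frobenius norm at most $\kappa$. Also $\|u\|_2\le\sqrt{D+1}\|P\|_2$. By Cauchy--Schwarz and Fact~\ref{fact:poly}(a,b), each term is $O(\kappa\sqrt{D+1}\,3^{D/2}\|P\|_2)$.
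\end{proof}

\begin{lemma}\label{lem:complete}
If $\|A\|_F\le1$ and $A\perp\cS$, then $R_{2m+1}(A)\lesssim k\kappa^{1/4}$.
\end{lemma}

\begin{proof}
Let $f_\infty$ be $f$ with softmax replaced by hardmax. For $a\ne j$, the score $S^h_{ja}$ is Gaussian given the other tokens, with standard deviation at least $1/2$ outside a negligible event. So two scores at the same position $j\le2$ and head are within $\sqrt\kappa$ with probability $O(k^2\sqrt\kappa)$ in total. Therefore
\begin{equation}\label{eq:hard}
\|f-f_\infty\|_2\lesssim k\kappa^{1/4},
\end{equation}
and it suffices to treat $f_\infty$.

Under hardmax, positions $1$ and $2$ together select at most $2m$ tokens. Thus $f_\infty=\sum_{c=3}^{2m+3}f_c$, where $f_c$ is $f_\infty$ restricted to the event that $c$ is the first unselected index in this range. The function $f_c$ depends on $x_c$ only through its scores.

The adjoints $\partial^*_{A,c}$ commute, so against $f_c$ we may apply $\partial^*_{A,c}$ last. Lemma~\ref{lem:scoreonly} with $\cW=0$ then bounds the degree-$D$ component of $\partial_{A,3}\cdots\partial_{A,2m+3}f_c$ by $O(\kappa(D+1)^{O(1)}3^{D/2})$. After multiplication by $2^{-D}$, these bounds sum to $O(\kappa)$.
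\end{proof}

\subsection{Soundness: the test detects every head}

Here we steer with the true matrices, which is allowed because steering appears only in the analysis. As in the low-degree method \cite{KWB19}, the Hermite expansion of the likelihood ratio transfers the conclusion to the original law.

\begin{lemma}\label{lem:sound}
There is a constant $C_2$ such that the following holds. Let $\kappa^{1/4}\le\rho\le1/k$, $1\le p\le2m+1$ and $\|A\|_F\le1$. If $R_p(A)\le\rho^{C_2}$, then $\gamma|\ip{A,\bT_i}|^p\lesssim\rho$ for every $i$.
\end{lemma}

\begin{proof}
Put $\alpha=\ip{A,\bT_i}$. Let $\pi$ be the steered density for the plan $\mathcal B_{i,p}$, with $\hT_h=\bT_h$ and $\delta=\rho^2$. Let $H=(\partial_{A,3}\cdots\partial_{A,p+2}\pi)/\pi$. By Fact~\ref{fact:lr}, for large enough $C_2$,
\begin{equation}\label{eq:transfer}
|\E_\pi[fH]|=\bigl|\E[f\,\partial^*_{A,3}\cdots\partial^*_{A,p+2}\Lambda_\Delta]\bigr|\le R_p(A)\,\|\Lambda_{4\Delta}\|_2\le\rho .
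\end{equation}
We now evaluate the left side.

In the coordinates $(\xi_1,\xi_2,x_3,\dots,x_k)$, the density $\pi$ is standard Gaussian and
\[
\partial_{A,c}=\nabla_{\xi_1}^\top A\nabla_{x_c}-\tau\nabla_{\xi_1}^\top A\bT_i^\top\nabla_{\xi_1}.
\]
Since $\|A\bT_i^\top\|_F\le\kappa$, Fact~\ref{fact:poly}(d) gives
\[
H=\ip{\mathrm{He}_p(\xi_1),Ax_3\otimes\cdots\otimes Ax_{p+2}}+O_2(\tau\kappa).
\]

Put $t_0=\bT_iy_i$, $t_\ell=\bT_ix_{\ell+2}$ for $\ell\in[p]$, and $\zeta_\ell=\ip{\xi_1,t_\ell}$. Let $y^*$ be $y$ with $y_i$ replaced by whichever of these $p+1$ tokens has the largest $\zeta_\ell$. Let $f^*=G^\circ(y^*)G^\circ(y)$. Except with probability $O(\sqrt\kappa)$, the $\zeta_\ell$ are $2\sqrt\kappa$ apart and the corrections in Lemma~\ref{lem:steer}(iii) are at most $\sqrt\kappa$. With Lemma~\ref{lem:steer}(ii), this gives $f=f^*+O_2(\rho)$.

Except with probability $O(\kappa)$ over the keys, we have
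\[
\ip{t_\ell,t_{\ell'}}=\mathbf 1[\ell=\ell']+O(\sqrt\kappa),\qquad
\ip{Ax_{\ell+2},t_{\ell'}}=\alpha\mathbf 1[\ell=\ell']+O(\sqrt\kappa)\quad(\ell\ge1\text{ in the latter}).
\]
Fix such keys. Then $f^*$ depends on $\xi_1$ only through its projection to the span of the $t_\ell$. By Fact~\ref{fact:poly}(d), we may replace each $Ax_{\ell+2}$ by its projection $\alpha t_\ell+O(\sqrt\kappa)$. The Hermite polynomial becomes $\alpha^p\zeta_1\cdots\zeta_p+O_2(\sqrt\kappa)$. Also, $\zeta$ is within $O(\sqrt\kappa)$ of a standard Gaussian vector in total variation. Thus
\[
\E_\pi[fH]=\alpha^p\,\E[f^*\zeta_1\cdots\zeta_p]+O(\rho),
\]
where on the right $\zeta$ is standard Gaussian and independent of the keys.

Averaging over the keys gives $\E[f^*\mid\zeta]=\mathrm{const}+\frac12\mathrm{Inf}_i\cdot\mathbf 1[\zeta_0\text{ is largest}]$. Since $\E[\zeta_\ell\mathbf 1[\zeta_\ell<t]]=-\phi(t)$,
\[
\E[f^*\zeta_1\cdots\zeta_p]=\tfrac12(-1)^p\,\mathrm{Inf}_i\cdot\E[\phi(\zeta_0)^p],
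\]
which has magnitude $\Omega(\gamma)$. Comparing with \eqref{eq:transfer} proves the lemma.
\end{proof}

\subsection{Extracting the span}

\begin{proof}[Proof of Theorem~\ref{thm:crude}]
Let $c$ be a small constant and $\rho_1=c\gamma\eta/k$. Estimate the form $R_1^2$ to operator norm error $\rho_1^{2C_2}/4$. Let $v_1,\dots,v_b$ be its orthonormal eigenvectors with eigenvalue at least $\rho_1^{2C_2}/2$, and let $V$ be their span. The trace bound gives $b\le(k/\gamma)^{O(1)}$. Every unit $A\perp V$ has $R_1(A)\le\rho_1^{C_2}$. So by Lemma~\ref{lem:sound}, each $\bT_i$ is within $\eta/4$ of $V$. In particular, the map $\alpha(A)=(\ip{A,\bT_i})_{i\in[m]}$ sends $V$ onto $\R^m$.

Next let $p=2m+1$ and $\rho_2=c(\gamma/k)(\eta/\sqrt b)^p$. Estimate $R_p$ to accuracy $\rho_2^{C_2}/4$, and \emph{accept} a matrix in the unit ball if its estimate is at most $\rho_2^{C_2}/2$. We have $\rho_2\ge(\gamma/k)^{O(1)}$, so $k\kappa^{1/4}\ll\rho_2^{C_2}$ by the choice of $C$. Two properties follow.
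\begin{itemize}[itemsep=0pt]
\item By Lemma~\ref{lem:complete} and Lipschitz continuity, $A$ is accepted if $\|\alpha(A)\|\le c\rho_2^{C_2}$.
\item By Lemma~\ref{lem:sound}, every accepted $A$ has $\|\alpha(A)\|\le\eta/(4(m+1)\sqrt b)$.
\end{itemize}

For each $m$-element set $J\subseteq[b]$ and each $s\notin J$, search a grid of spacing $\Theta(\rho_2^{C_2})$ in $[-1,1]^J$ for coefficients $\lambda_{st}$ such that
\[
A_s=\frac1{m+1}\Bigl(v_s-\sum_{t\in J}\lambda_{st}v_t\Bigr)
\]
is accepted. If $J$ maximizes $|\det(\alpha(v_t))_{t\in J}|$, then by Cramer's rule all these searches succeed.

Take any $J$ for which they all succeed. The matrix with columns $A_s$ has least singular value at least $1/(m+1)$. So $\alpha$ has operator norm at most $\eta/4$ on the span of the $A_s$. The orthogonal complement of this span in $V$ has dimension $m$ and passes within $\eta/2$ of every $\bT_i$.

Take an $\eta/2$-net of the unit ball of this complement. Project each point onto the convex set $\{\|A\|_F\le1,\ \|A\|_\op\le\kappa\}$, which does not increase its distance to any $\bT_i$. Output all $m$-tuples of the resulting points.
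\end{proof}

\section{Refining the attention matrices}\label{sec:refine}

\begin{theorem}\label{thm:refine}
Let $\exp(-\log^4N)\le\delta\le1/N$. Given a warm start, one can estimate every $\bT_i$ to Frobenius error $\delta$ in time $\delta^{-O(1)}$, with probability $0.99$.
\end{theorem}

\begin{proof}
Steer with the plan $\mathcal B_{i,1}$ and parameter $\delta^{10}$. All expectations in this proof are steered. Put $v=y_i-x_3$ and $S=x_1^\top\bT_iv$. Let $\chi(S)$ be the value of $G^\circ$ at $y$ with $y_i$ replaced by $x_3+v/(1+e^{-\beta_iS})$, and put $G_\pm=\chi(\pm\infty)$. By Lemma~\ref{lem:steer}(ii),
\[
f=G_+\,\chi(S)+O_2(\delta^5).
\]

Given the keys, $S\sim\cN(S_0,\nu^2)$, where $S_0=O_2(\tau\kappa)$ and $\nu^2=2+O_2(\kappa)$. The component of $\xi_1$ orthogonal to $\bT_iv$ is independent of $S$. Hence
\[
\E[G_+\chi(S)\,\xi_1\mid\text{keys}]=\lambda\,\bT_iv,\qquad
\lambda=\nu^{-2}G_+\,\E[\chi(S)(S-S_0)\mid\text{keys}].
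\]
Reset $\lambda$ to zero on the negligible event $\nu<1$, so that $|\lambda|\le1$. When $\pm S\ge\sqrt\kappa$, the value $\chi(S)$ is negligibly far from $G_\pm$. Therefore
\begin{equation}\label{eq:lambda}
\lambda=\frac{G_+(G_+-G_-)}{2\sqrt\pi}+O_2(\sqrt\kappa).
\end{equation}

Consider two linear maps on matrices:
\begin{align*}
\cM(A)&=\E\bigl[f\cdot\bigl(\ip{\xi_1,\hT_iv}Av-\ip{Av,\hT_iv}\xi_1\bigr)v^\top\bigr],\\
\cM_0(A)&=\E\bigl[\lambda\cdot\bigl(\ip{\bT_iv,\hT_iv}Av-\ip{Av,\hT_iv}\bT_iv\bigr)v^\top\bigr].
\end{align*}
For unit $A,B$, the polynomial multiplying $f$ in $\ip{B,\cM(A)}$ has $L^2$ norm $O(1)$. So $\|\cM-\cM_0\|_\op\lesssim\delta^5$.

Clearly $\cM_0(\bT_i)=0$. Now let $A\perp\bT_i$ be a unit matrix. Then $\ip{Av,\bT_iv}=O_2(\kappa)$ and $\ip{\bT_iv,\hT_iv}=2+O_2(\eta)$. By \eqref{eq:lambda} and the symmetry between $y_i$ and $x_3$,
\[
\ip{A,\cM_0(A)}=\frac1{2\sqrt\pi}\E\bigl[(G_+-G_-)^2\|Av\|^2\bigr]+O(\eta+\sqrt\kappa).
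\]
For a unit vector $e$ we have $\Pr[|\ip{e,v}|\le\gamma/8]\le\gamma/8$. Since $(G_+-G_-)^2\le4$, Assumption~\ref{as:inf} gives $\E[(G_+-G_-)^2\ip{e,v}^2]\ge\gamma^3/128$. Summing over the rows of $A$ shows that $\ip{A,\cM_0(A)}\gtrsim\gamma^3$ when $c_0$ is small.

Estimate $\cM$ to operator norm error $\delta^5$ using Lemma~\ref{lem:steer}(i). A least right singular vector $B$ of the estimate has $\|\cM_0(B)\|_F\lesssim\delta^5$. It is therefore within $O(\delta^5/\gamma^3)\le\delta$ of $\pm\bT_i$, and $\hT_i$ determines the sign.
\end{proof}

\section{Simulating correlated queries}\label{sec:query}

For $0<s\le1/2$, let $G_s(z)=\E_{u\sim\cN(0,I)}G(z+su)$, and let $\omega\sim\cN(0,\frac{1-s^2}2I_{md})$. Define the positive semidefinite matrix
\[
M_q=\E\bigl[\nabla^qG_s(\omega)\otimes\nabla^qG_s(\omega)\bigr]\in\R^{(md)^q\times(md)^q}.
\]

\begin{theorem}\label{thm:query}
Let $q\ge1$ and $0<\theta\le1$. Put $\delta=\theta(s/N)^{C_3q}$ for a large constant $C_3$, and suppose $\delta\ge\exp(-\log^4N)$. Given a warm start and matrices $\tT_h$ with $\|\tT_h-\Theta_h\|_F\le\delta$, one can estimate $M_q$ to operator norm error $\theta$ in time $\delta^{-O(1)}$, with probability $0.99$.
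\end{theorem}

\begin{proof}
Let $y'=(x_3,\dots,x_{m+2})$ and $Z^\pm=\frac{1\pm s}2y+\frac{1\mp s}2y'$. The pair $(Z^+,Z^-)$ has the law of $(\omega+su,\omega+su')$ for independent standard Gaussians $u,u'$. Hence
\[
\E[G(Z^++a)G(Z^-+b)]=\E[G_s(\omega+a)G_s(\omega+b)].
\]
Differentiate $q$ times in each of $a$ and $b$ at zero, moving the derivatives on the left onto the density $\pi$ of $(Z^+,Z^-)$. This gives
\[
M_q=\E[G(Z^+)G(Z^-)H],\qquad H=(\nabla_+^q\otimes\nabla_-^q\pi)/\pi .
\]
The covariance of $(Z^+,Z^-)$ has eigenvalues $1$ and $s^2$. By Fact~\ref{fact:poly}, each entry of $H$ has $L^4$ norm at most $O(q/s^2)^q$.

It remains to make $(Z_1,Z_2)$ close to $(Z^+,Z^-)$ without changing the law of the keys. Steer head $h$ toward $\{y_h,y'_h\}$ at both positions, with parameter $\delta^{20m}$. Given the keys, the $2m$ numbers $t_{jh}=x_j^\top\tT_h(y_h-y'_h)$ have an explicit Gaussian density $\pi_0(t)$. Let $\mathcal Q$ be the box in which every $t_{1h}$ and every $-t_{2h}$ is within $\delta$ of $\log\frac{1+s}{1-s}$. Give each example the additional weight
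\[
\mathsf w=\min\Bigl(\delta^{-4m},\ \frac{\mathbf 1[t\in\mathcal Q]}{(2\delta)^{2m}\pi_0(t)}\Bigr).
\]
By Lemma~\ref{lem:steer}(iii) and Hanson--Wright, outside a negligible set of keys the vector $(t_{jh}/\beta_h)$ has mean $O(1)$ and covariance between $I$ and $3I$. For such keys, $\pi_0\gtrsim N^{-2m}$ on $\mathcal Q$. So the truncation is inactive and $\E[\mathsf w\mid\text{keys}]=1$.

Suppose that $\mathsf w>0$, that the event of Lemma~\ref{lem:steer}(ii) holds, and that all tokens have norm at most $N$. Then the attention weights on $y_h,y'_h$ are within $O(N^2\delta)$ of their intended values $\frac{1\pm s}2$. Hence $(Z_1,Z_2)$ is within $N^{O(1)}\delta$ of $(Z^+,Z^-)$. The exceptional event has probability $O(\delta^{20m})$, and $\mathsf w\le\delta^{-4m}$. By Cauchy--Schwarz, each entry of the steered mean of $\mathsf wY_1Y_2H$ is within $N^{O(1)}O(q/s^2)^q\,\delta$ of the corresponding entry of $M_q$. Estimate this mean entrywise using Lemma~\ref{lem:steer}(i). For large $C_3$, the total error is at most $\theta$.
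\end{proof}

\section{Learning the feed-forward layer}\label{sec:mlp}

A \emph{dictionary} is a list of $K$ computable functions on $\R^{md}$, each bounded by $N^{O(1)}(1+\|z\|)$. We call it \emph{good} if some linear combination $\widehat G$, with coefficients of magnitude $N^{O(1)}$, satisfies
\[
\|\widehat G(\widetilde Z_j)-G(Z_j)\|_2\le1/N .
\]
Here $\widetilde Z_j$ is computed from the matrices $\tT_h$ of Theorem~\ref{thm:query}. Since softmax is Lipschitz, $\|\widetilde Z_j-Z_j\|_2\le N^{O(1)}\delta$, which is smaller than any inverse polynomial needed below.

Each block of $Z_j$ is a convex combination of tokens. So for any projector $\Pi$, a union bound over heads and tokens gives
\begin{equation}\label{eq:tail}
\Pr\bigl[\|\Pi Z_j\|>m(\sqrt{\operatorname{rank}\Pi}+t)\bigr]\le mk\,e^{-t^2/2},
\end{equation}
and the same holds for $\widetilde Z_j$. Let $R$ be a large constant multiple of $\sqrt{\log N}$.

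\subsection{Networks of low rank}

\begin{lemma}\label{lem:rank}
Let $g$ have rank $1\le r\le\log N$, and let $s=N^{-6}$. For some $\theta=N^{-O(r)}$, a $\theta$-accurate estimate of $M_1$ yields a good dictionary in time $N^{O(r)}$.
\end{lemma}

\begin{proof}
Both $G$ and $M_1$ have rank at most $r$. Let $\Pi$ project to the top $r$ eigenvectors of the symmetrized estimate. Then $\Pi^\perp M_1\Pi^\perp$ has norm at most $2\theta$, and so trace at most $2r\theta$. Let $G_\Pi(z)=\E\,G_s(\Pi z+\Pi^\perp\omega)$. The Gaussian Poincar\'e inequality gives $\E(G_s-G_\Pi)^2(\omega)\le r\theta$.

The function $G_s-G_\Pi$ is $2N^3$-Lipschitz and depends only on $\Pi'z$, for a projector $\Pi'$ of rank at most $2r$. Suppose its magnitude exceeds $2N^{-2}$ at a point with $\|\Pi'z\|\le R$. Then it exceeds $N^{-2}$ on a ball of radius $N^{-5}/2$ in the range of $\Pi'$, and this ball has probability $N^{-O(r)}$ under $\Pi'\omega$. A suitable $\theta=N^{-O(r)}$ rules this out. Also $|G-G_s|\le N^3s\sqrt r\le N^{-2}$. By \eqref{eq:tail}, we get $\|(G-G_\Pi)(Z_j)\|_2\lesssim N^{-2}$.

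Partition the ball of radius $R$ in the range of $\Pi$ into $N^{O(r)}$ cells of diameter $N^{-5}$. Since $G_\Pi$ is an $N^3$-Lipschitz function of $\Pi z$, the indicators of these cells form a good dictionary.
\end{proof}

\subsection{Networks with one hidden layer}

\begin{lemma}\label{lem:wide}
Let $g$ be as in Theorem~\ref{thm:wide}, and let $q=2\lceil\log_2N\rceil$. For some $s,\theta=N^{-O(\log N)}$, a $\theta$-accurate estimate of $M_q$ yields a good dictionary in time $N^{O(\log^2N)}$.
\end{lemma}

For a symmetric tensor $P$ of order $q$, write $P(w)=\ip{P,w^{\otimes q}}$. We use the following result.

\begin{theorem}[{\cite[Theorems 15 and 25]{DK20}}]\label{thm:cover}
There is an absolute constant $C_0$ such that the following holds. Let $\mathcal P$ be a subspace of codimension at most $n$ in the symmetric tensors of order $q$ on $\R^D$, and let $0<\epsilon\le1$. Given a basis of $\mathcal P$, one can compute an $\epsilon$-cover of
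\[
\bigl\{w:\ \|w\|\le1,\ \ |P(w)|\le(\epsilon/(2nqD))^{C_0q}\|P\|_F\ \text{ for all }P\in\mathcal P\bigr\}
\]
in time $(2nqD/\epsilon)^{O(q^2n^{1/q})}$.
\end{theorem}

Since $\mathrm{ReLU}(t)=(t+|t|)/2$, we can write
\[
G(z)=\mathrm{affine}(z)+\sum_{\ell\le N}a_\ell\,|\ip{w_\ell,z}+b_\ell|,\qquad\|w_\ell\|=1,
\]
where the affine coefficients and $\sum_\ell|a_\ell|(1+|b_\ell|)$ are $N^{O(1)}$.

Let $\Delta\le N^{-10}$. Join two neurons if their vectors $(w_\ell,b_\ell)$ are within distance $\Delta$ up to sign, and call the connected components \emph{clusters}. Choose a representative $(w_*,b_*)$ in each cluster. After sign changes, every member is within $N\Delta$ of it. Let $a_*$ be the sum of the $a_\ell$ in the cluster. The cluster is \emph{heavy} if $|a_*|\ge N^{-4}$ and $|b_*|\le R$.

The main point is that the other neurons cannot conceal a heavy cluster.

\begin{lemma}\label{lem:cluster}
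Let $h=\Delta/N^3$ and $s=h^2$. If $P$ is a unit symmetric tensor with $\ip{P,M_qP}\le2\Delta^2$, then $|P(w_*)|\le N^{O(1)}\Delta$ for every heavy cluster.
\end{lemma}

\begin{proof}
Let $\phi_s$ be the density of $\cN(0,s^2)$, and put
\[
\Psi(z)=\tfrac12\ip{P,\nabla^qG_s(z)}=\sum_\ell a_\ell P(w_\ell)\,\phi_s^{(q-2)}(\ip{w_\ell,z}+b_\ell).
\]
By hypothesis, $\E\Psi(\omega)^2\le\Delta^2$.

Let $z_0$ be the projection of $\omega$ to the hyperplane $\ip{w_*,z}+b_*=0$, and consider the line $z_0+tw_*$. On this line, the argument of a member $\ell$ of the cluster is $c_\ell(t-t_\ell)$ for some $t_\ell$, where $c_\ell=\ip{w_\ell,w_*}=1-O(N\Delta)$. We claim that, with positive probability, all of the following hold:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\int_{-1}^1\Psi(z_0+tw_*)^2\,dt\le N^{O(1)}\Delta^2$;
\item $|t_\ell|\le1/2$ for every member $\ell$;
\item at each $t_\ell$, the argument of every non-member has magnitude at least $2h$.
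\end{enumerate}
Item (a) holds with probability $0.9$ by Markov's inequality, because $\ip{w_*,\omega}$ has density $N^{-O(1)}$ on $[-R-1,R+1]$. Item (b) holds whenever $\|z_0\|\le N$.

For (c), take a non-member $(w',b')$ and put $\lambda=\ip{w',w_*}/c_\ell$. Its argument at $t_\ell$ is $\ip{w'-\lambda w_\ell,\omega}+b'-\lambda b_\ell$. Let $e=\|(w',b')-\lambda(w_\ell,b_\ell)\|$. Then $||\lambda|-1|\le e$, so the two neurons are within $(R+3)e$ of each other up to sign. Thus $e\ge\Delta/(R+3)$. A Gaussian variable with second moment $\Omega(e^2)$ lies in $[-2h,2h]$ with probability $O(h/e)$. A union bound over $N^2$ pairs shows that (c) fails with probability $O(R/N)$. This proves the claim.

Fix such a line, and let $J$ be the union of the intervals $[t_\ell-h,t_\ell+h]$ over members $\ell$. On $J$, non-members have arguments of magnitude at least $h$. Off $J$, members have arguments of magnitude at least $h/2$. For $|u|\ge h/2$ we have $|\phi_s^{(q-2)}(u)|\le(q/s)^qe^{-u^2/(4s^2)}$, which is exponentially small in $1/h^2$. So we may discard the non-members and extend each member's integral to all of $\R$. Since $q$ is even, integration by parts gives
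\[
\int_J\Psi(z_0+tw_*)\,t^{q-2}\,dt=(q-2)!\sum_{\text{members }\ell}a_\ell P(w_\ell)\,c_\ell^{1-q}+O(\Delta).
\]
By (a) and (b), the left side has magnitude at most $N^{O(1)}\Delta$. Finally, $P(w_\ell)c_\ell^{1-q}=P(w_*)+O(qN\Delta)$. Hence $|a_*P(w_*)|\le N^{O(1)}\Delta$, and $|a_*|\ge N^{-4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wide}]
Take $\theta=\Delta^2$ and $s$ as in Lemma~\ref{lem:cluster}. The range of $M_q$ lies in the span of the $w_\ell^{\otimes q}$, so $M_q$ has rank at most $N$. Let $\mathcal P$ consist of the symmetric tensors orthogonal to the top $N$ eigenvectors of the symmetrized estimate. Every unit $P\in\mathcal P$ has $\ip{P,M_qP}\le2\theta$.

Let $\epsilon$ be a sufficiently small inverse power of $N$. For a suitable $\Delta=N^{-O(q)}$, Lemma~\ref{lem:cluster} places the direction $w_*$ of every heavy cluster in the set of Theorem~\ref{thm:cover}. Since $N^{1/q}\le2$, we obtain an $\epsilon$-cover of that set in time $N^{O(\log^2N)}$. The dictionary consists of the constant function, the coordinates of $z$, and all functions $|\ip{w,z}+b|$ with $w$ in the cover and $b$ in an $\epsilon$-grid of $[-R,R]$.

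To see that it is good, replace each cluster by $a_*|\ip{w_*,z}+b_*|$, and round the heavy ones to the dictionary. This costs $N^{O(1)}(\Delta+\epsilon)$ in $L^2$. Replace each cluster with $|b_*|>R$ by the affine function it agrees with near the origin, and drop the remaining clusters. By \eqref{eq:tail}, these two steps cost $O(RN^{-3})$.
\end{proof}

\section{Putting the pieces together}\label{sec:together}

\begin{proof}[Proof of Theorems~\ref{thm:wide} and~\ref{thm:rank}]
Choose $q,s,\theta$ as in Lemma~\ref{lem:wide} or Lemma~\ref{lem:rank}. The accuracy $\delta$ in Theorem~\ref{thm:query} is then $N^{-O(\log^2N)}$ or $N^{-O(r)}$, respectively.

First compute a list containing a warm start. For Theorem~\ref{thm:wide}, use Theorem~\ref{thm:crude}, which takes time $N^{O(\log N)}$. For Theorem~\ref{thm:rank}, use Theorem~\ref{thm:crude} if $k<(2/\gamma)^{C_4}$ and Theorem~\ref{thm:long} otherwise. This takes time $N^{O(\log(2/\gamma))}$.

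For each tuple in the list, run Theorem~\ref{thm:refine} with accuracy $\delta/(2N)$. Then try all values of $\beta_1,\dots,\beta_m$ on a grid of spacing $\delta/4$ in $[0,N]$. This gives $\delta^{-O(1)}$ candidates, one of which meets the hypothesis of Theorem~\ref{thm:query}. For each candidate, estimate $M_q$ and build a dictionary.

For each dictionary, solve least squares with coefficients bounded by $N^{O(1)}$. The features and labels have fourth moments $N^{O(1)}$. So by Chebyshev's inequality, $\mathrm{poly}(K/\delta)$ fresh examples estimate all their second moments well enough to determine the loss of every feasible combination, for every candidate, to within $\varepsilon/4$. Return the hypothesis with the least estimated loss. One dictionary is good, so the error is at most $N^{-2}+\varepsilon/2\le\varepsilon$.
\end{proof}

\section{Computational lower bound}\label{sec:lower}

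In \emph{continuous LWE} with noise $\sigma$, one receives pairs $(x,u)$ with $x\sim\cN(0,I_d)$. Either $u$ is uniform on $[0,1)$ and independent of $x$, or $u=2\sqrt d\ip{w,x}+\cN(0,\sigma^2)\bmod1$ for a hidden random unit vector $w$. The task is to decide which. For $\sigma=1/\mathrm{poly}(d)$, a polynomial-time distinguisher would give polynomial-time quantum algorithms for worst-case lattice problems \cite{BRST21}. There is also a reduction from LWE \cite{GVV22}. The problem is believed to resist quasi-polynomial time even when $1/\sigma$ is quasi-polynomial.

Part (a) below is due to \cite{SZB21,LZZ24}, and the other parts use the same reduction.

\begin{theorem}\label{thm:hard}
Consider parameters satisfying Section~\ref{sec:assume} with $m=1$, $k=6$, $\gamma=\Omega(1)$ and $N=\mathrm{poly}(d)$, where $g$ is a one-hidden-layer ReLU network of rank at most two. Suppose that an algorithm with running time $t\in[d,2^d]$ learns one of the following classes to error $1/100$:
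\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item the networks $g$ alone;
\item the blocks \eqref{eq:block} with hardmax in place of softmax;
\item the blocks $g(x_j+W_1^\top z_j^1)$.
\end{enumerate}
Then continuous LWE with $\sigma=1/(1000t)$ can be solved in time $\mathrm{poly}(t)$.
\end{theorem}

\begin{proof}
Let $\psi$ be the triangle wave with period $1$ and range $[-1,1]$. A ReLU network $g_w$ of polynomial size and rank one agrees with $\psi(2\sqrt d\ip{w,x})$ whenever $|\ip{w,x}|\le d$. Let $\Theta_1$ be $\sqrt d$ times a cyclic permutation matrix. For (a) and (b), take $g=g_w$ and $W_1=I$. For (c), append a coordinate $x_0$, let $W_1$ project to it, and take $g=g_w(x)+\psi(x_0)$, truncating $\psi$ in the same way. The assumptions hold for large $d$.

In each case, the mean of a label is $g_w(x_a)$ plus a known quantity, where the index $a$ can be computed from $X$ without knowing $w$. Use the given vectors $x$ as tokens, substitute $\psi(u_a)$ for $g_w(x_a)$, and add fresh noise. In the planted case, the at most $t$ labels are within total variation $0.01$ of true ones.

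Run the learner, subtract the known quantity from its prediction, and clip to $[-1,1]$. On fresh data, compare the result with $\psi(u_a)$. In the planted case, the mean squared difference is below $0.02$ with probability at least $0.89$. In the other case it is at least $\mathrm{Var}\,\psi(u)=1/3$.
\end{proof}

\begin{thebibliography}{DKKTZ24}\small
\bibitem[BMOS05]{BMOS05} N. Bshouty, E. Mossel, R. O'Donnell, R. Servedio. Learning DNF from random walks. \emph{JCSS}, 2005.
\bibitem[BRST21]{BRST21} J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. \emph{STOC}, 2021.
\bibitem[BSHK26]{BSHK26} S. Bhattamishra, K. Shah, M. Hahn, V. Kanade. Provably learning attention with queries. arXiv:2601.16873.
\bibitem[CKM21a]{CKM21a} S. Chen, A. Klivans, R. Meka. Efficiently learning one hidden layer ReLU networks from queries. \emph{NeurIPS}, 2021.
\bibitem[CKM21b]{CKM21b} S. Chen, A. Klivans, R. Meka. Learning deep ReLU networks is fixed-parameter tractable. \emph{FOCS}, 2021.
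\bibitem[CL24]{CL24} S. Chen, Y. Li. Provably learning a multi-head attention layer. arXiv:2402.04084.
\bibitem[CMM26]{CMM26} E. Cornacchia, D. Mikulincer, E. Mossel. The benefits of temporal correlations: SGD learns $k$-juntas from random walks efficiently. arXiv:2605.10237.
\bibitem[CN24]{CN24} S. Chen, S. Narayanan. A faster and simpler algorithm for learning shallow networks. \emph{COLT}, 2024.
\bibitem[DIKR25]{DIKR25} I. Diakonikolas, G. Iakovidis, D. Kane, L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.
\bibitem[DK20]{DK20} I. Diakonikolas, D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. \emph{FOCS}, 2020. arXiv:2012.07774.
\bibitem[DK24]{DK24} I. Diakonikolas, D. Kane. Efficiently learning one-hidden-layer ReLU networks via Schur polynomials. \emph{COLT}, 2024.
\bibitem[DKKTZ24]{DKKTZ24} I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostically learning multi-index models with queries. \emph{FOCS}, 2024.
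\bibitem[GVV22]{GVV22} A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE \& applications to learning Gaussian mixtures. \emph{FOCS}, 2022.
\bibitem[KK26]{KK26} S. Kim, I. Kim. Provably learning multi-head attention with queries. arXiv:2608.03294.
\bibitem[KWB19]{KWB19} D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
\bibitem[LZZ24]{LZZ24} S. Li, I. Zadik, M. Zampetakis. On the hardness of learning one hidden layer neural networks. arXiv:2410.03477.
\bibitem[Sam93]{Sam93} A. Samarov. Exploring regression structure using nonparametric functional estimation. \emph{JASA}, 1993.
\bibitem[SZB21]{SZB21} M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. \emph{NeurIPS}, 2021.
\bibitem[YAM+24]{Y24} M. Yau, E. Aky\"urek, J. Mao, J. Tenenbaum, S. Jegelka, J. Andreas. Learning linear attention in polynomial time. arXiv:2410.10101.
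\end{thebibliography}

\appendix

\section{A polynomial-time warm start for long sequences}\label{app:long}

\begin{theorem}\label{thm:long}
There is a constant $C_4$ such that, if $g$ has rank $r\le\log N$ and $k\ge(2/\gamma)^{C_4}$, the list in Theorem~\ref{thm:crude} can be computed in time $N^{O(1)}$.
\end{theorem}

The function $G^\circ$ depends on each $z^i$ only through its projection to a common subspace $\cW$ of dimension at most $mr$. Let $\mathcal L=\{A:A=A\Pi_\cW\}$. Let $Q(A)$ be the $L^2$ norm of the part of $\partial_{A,3}f$ of degree at most $4m$. The form $Q^2$ has trace $O(1)$ and can be estimated in polynomial time. By Lemma~\ref{lem:scoreonly},
\begin{equation}\label{eq:Qupper}
Q(A)\lesssim\kappa\|A\|_F\qquad\text{for }A\perp\cS+\mathcal L .
\end{equation}

\begin{lemma}\label{lem:long}
For $A\in\cS$ we have $Q(A)\ge\sigma\|A\|_F$, where $\sigma=k^{-2m-1}$.
\end{lemma}

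\begin{proof}
Scale $A=\sum_h\alpha_h\bT_h$ so that $\alpha_i=1=\max_h|\alpha_h|$. Let $G^\circ=\sum_{I\subseteq[m]}G_I$ be the Hoeffding decomposition over $m$ independent Gaussian blocks. Since $\mathrm{Inf}_i=2\sum_{I\ni i}\|G_I\|_2^2$, some $I\ni i$ has $\|G_I\|_2^2\gtrsim\gamma$. Choose distinct indices $a(h)\in\{3,\dots,m+2\}$ for $h\in I$, with $a(i)=3$. Put
\[
P=\prod_{h\in I}S^h_{1,a(h)}S^h_{2,a(h)},\qquad P'=P/S^i_{13},\qquad t=2|I| .
\]
Then $\deg P\le4m$ and $\|P\|_2\lesssim1$. Expand $\partial^*_{A,3}P$ by the product rule. Every quadratic form involving a product of two or more of our matrices is within $O_2(\kappa)$ of its mean. This gives
\begin{equation}\label{eq:test}
\partial^*_{A,3}P=\bigl((S^i_{13})^2-1\bigr)P'+\sum_{h\ne i}\alpha_hS^h_{13}P+O_2(\kappa).
\end{equation}

We simplify the law before correlating with $f$. Given $x_1,x_2$, the vectors $((S^h_{ja})_{j\le2,h},\Pi_\cW x_a)$ for $a\ge3$ are independent centered Gaussians. Their covariance is within $O_2(\sqrt r\kappa)$ of the identity in Frobenius norm. Replace them by standard Gaussians, and replace $f$ by $f_\infty$. By Fact~\ref{fact:lr} and \eqref{eq:hard}, this changes the correlation by $O(k\kappa^{1/4})$. The scores of the keys are now independent of each other and of the values $\Pi_\cW x_a$.

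Fix a term of \eqref{eq:test}, and call the scores in it \emph{tested}. Let $\mathsf m_{jh}$ be the largest untested score at position $j$ in head $h$. Define $\mathsf m_0$ by $1-\Phi(\mathsf m_0)=(\log k)^2/k$. Every $\mathsf m_{jh}$ is at least $\mathsf m_0$, except with probability $e^{-\Omega(\log^2k)}$. Condition on $x_1,x_2$ and on untested scores for which this holds.

The term is a product of centered functions of distinct tested scores. So we may replace $f_\infty$ by its mixed difference under setting each tested score to $-\infty$. This difference is $O(1)$, and it vanishes unless each tested score exceeds its $\mathsf m_{jh}$. Thus the conditional correlation is $\widetilde O(k^{-t})$ for the first term and $\widetilde O(k^{-t-1})$ for the others, where $\widetilde O$ hides powers of $\log k$.

For the first term, call the conditioning \emph{regular} if the $2m$ maxima $\mathsf m_{jh}$ are attained at distinct indices greater than $m+2$. Since $\mathsf m_0=(1-o(1))\sqrt{2\log k}$, the trace assumption and Hanson--Wright show that tokens $1$ and $2$ reach $\mathsf m_0$ with probability $k^{-\Omega(1)}$. The maximizers among the keys are independent and uniform over the untested keys. So regularity fails with probability $k^{-\Omega(1)}$.

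Under a regular conditioning, the average of $f_\infty$ over the values is $\sum_{I'\subseteq I_*}\|G_{I'}\|_2^2$. Here $I_*$ is the set of heads in which both tested scores are the maximum. The mixed difference retains only $I'=I$. So the conditional correlation equals
\[
\|G_I\|_2^2\cdot\mathsf m_{1i}\prod_{h\in I}\phi(\mathsf m_{1h})\phi(\mathsf m_{2h})\ \ge\ 0 .
\]
With probability at least $3/4$, every $1-\Phi(\mathsf m_{jh})$ is at least $1/(8mk)$, and then this quantity is $\Omega(\gamma k^{-t})$. Altogether,
\[
\E[f\,\partial^*_{A,3}P]\ge k^{-t}\bigl(\Omega(\gamma)-\widetilde O(k^{-\Omega(1)})\bigr)-O(k\kappa^{1/4})\gtrsim\gamma k^{-2m}.
\]
Since $\|A\|_F\lesssim1$ and $\gamma\gg1/k$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Estimate $Q^2$ to operator norm error $\kappa^2$. Let $v_1,\dots,v_b$ be its orthonormal eigenvectors with eigenvalue at least $\sigma^2/2$, so that $b\lesssim\sigma^{-2}$. Put $\epsilon=\sqrt r\kappa/\sigma^2$. By \eqref{eq:Qupper}, we can write $v_s=A_s+L_s+E_s$ with $A_s\in\cS$, $L_s\in\mathcal L$ and $\|E_s\|_F\lesssim\epsilon$. Unit elements of $\cS$ and $\mathcal L$ have inner product $O(\sqrt r\kappa)$. Hence $\|A_s\|_F,\|L_s\|_F\lesssim1$ and $\|A_s\|_\op\lesssim\kappa$.

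Let $L'_s$ be the best rank-$mr$ approximation of $v_s$. Its optimality gives $\|L'_s-L_s\|_F^2\le2\ip{A_s+E_s,L'_s-L_s}$. Since $L'_s-L_s$ has rank at most $2mr$, we get $\|L'_s-L_s\|_F\lesssim\epsilon$. So the computable matrix $v_s-L'_s$ is within $O(\epsilon)$ of $A_s$.

For unit $A\in\cS$, Lemma~\ref{lem:long} gives $\sum_s\ip{A,v_s}^2\gtrsim\sigma^2$, and $\ip{A,v_s}=\ip{A,A_s}+O(\epsilon)$. Thus $\sum_sA_s\otimes A_s$ has range $\cS$, and its nonzero eigenvalues are $\Omega(\sigma^2)$. By the Davis--Kahan theorem, the top $m$ eigenvectors of $\sum_s(v_s-L'_s)^{\otimes2}$ span a subspace within $O(\epsilon/\sigma^4)\le\eta/2$ of $\cS$. Take a net of it as in the proof of Theorem~\ref{thm:crude}.
\end{proof}

\end{document}
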